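\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{theorem}

\def \cB {{\cal B}}
\def \cH {{\cal H}}
\def \cM {{\cal M}}
\def \cN {{\cal N}}
\def \cQ {{\cal Q}}
\def \hT {{\hat T}}
\def \C {{\mathbb C}}
\def\openone{\hbox{\upshape \small1\kern-3.3pt\normalsize1}}
\def\tr{{\rm \,tr\,}}

\newcommand \norm[1] {\| #1 \|}
\newcommand \lnorm[2] {\| #1 \|_{#2}}
\newcommand \trnorm[1] {\lnorm{#1}{1}}
\newcommand \ave[1] {\langle #1 \rangle}
\newcommand \ketbra[2] {|#1 \rangle \langle #2|}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent {\bf #1. }}{\hfill
  $\blacksquare$\\}
\newenvironment{rem}{\noindent {\bf Remark. }}{\hfill $\square$\\}

\begin{document}

\letter{Decoherence and entropy production rates of bistochastic quantum
channels that are strictly contractive on each energy level}
\begin{center}
Claude\\
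Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider quantum channels that conserve energy and that are bistochastic
and strictly contractive, with rate at most $C<1$, on each
finite-dimensional energy level. Such a channel multiplies the
Hilbert-Schmidt norm of the coherence between levels of degeneracies
$n\le m$ by at most $[C+(1-C)n/m]^{1/2}$, and this factor is optimal. All
such channels on a given system relax uniformly in the initial state if and
only if the degeneracies form a lacunary sequence. In that case we find the
exact worst-case relaxation rate. For states whose limit has finite entropy
we also obtain a dimension-free rate of entropy production, optimal up to
the factor $40+4\ln\ln[3/(1-C)]$.
\end{abstract}

\pacs{03.65.Yz, 03.67.-a, 05.30.-d}

\nosections

Let $\cH$ be a separable Hilbert space. By a channel we mean a map
$T(A)=\sum_i V_i^*AV_i$ on the bounded operators $\cB(\cH)$, with
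$\sum_i V_i^*V_i=\openone$. States evolve under the dual map
$\hT(\sigma)=\sum_i V_i\sigma V_i^*$. Every channel obeys the
Kadison-Schwarz inequality $T(A)^*T(A)\le T(A^*A)$. We write
$\norm{\cdot}$, $\trnorm{\cdot}$ and $\lnorm{\cdot}{2}$ for the operator,
trace and Hilbert-Schmidt norms, $S(\rho)=-\tr(\rho\ln\rho)$ for the
entropy, and $D(\rho\|\omega)=\tr[\rho(\ln\rho-\ln\omega)]$ for the
relative entropy.

A channel on the algebra $\cM_N$ of $N\times N$ matrices is bistochastic if
$\hT(\openone)=\openone$. It is strictly contractive, with rate at most
$C\in[0,1)$, if
$\trnorm{\hT(\sigma)-\hT(\sigma')}\le C\trnorm{\sigma-\sigma'}$ for all
density matrices $\sigma,\sigma'$. The following is known about such
channels.

\begin{theorem}\label{th:known}
Let $T$ be a bistochastic channel on $\cM_N$, strictly contractive with rate
at most $C$. Then
\begin{itemize}
\item[(i)] $\lnorm{T(X)}{2}^2\le C\lnorm{X}{2}^2$ whenever $\tr X=0$, and
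likewise for $\hT$;
\item[(ii)] $S[\hT(\sigma)]-S(\sigma)\ge(1-C)[\ln N-S(\sigma)]$ for every
density matrix $\sigma$.
\end{itemize}
\end{theorem}

Part (i) is the spectral gap estimate of Raginsky \cite{rag}, who combined
it with an inequality of Streater \cite{str} to bound the entropy gain.
Part (ii) follows from the theorem of Hirche and Tomamichel
\cite[Eq.~(1.10)]{ht} that the contraction coefficient of the relative
entropy never exceeds that of the trace norm.

At the end of \cite{rag} the gap estimate is applied to a system with a
conserved Hamiltonian $H=\sum_k E_kP_k$. We assume that there are at least
two, and possibly infinitely many, energy levels $\cH_k=P_k\cH$, each of
finite degeneracy $n_k=\dim\cH_k$. Fix $C\in[0,1)$. We call a channel on
$\cB(\cH)$ {\it admissible} if, for every $k$, we have
$T(P_k)=\hT(P_k)=P_k$ and the restriction of $T$ to $\cB(\cH_k)$ is strictly
contractive with rate at most $C$. The Kraus operators then commute with the
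$P_k$, so that $T(P_jAP_k)=P_jT(A)P_k$, and likewise for $\hT$.

It is asserted in \cite{rag} that an admissible channel drives every state
to the Gibbs state at the rate $C$. This needs two amendments. The first is
simple: the level populations are conserved, so the only possible limit of
$\hT^t(\sigma)$ is the mixture of microcanonical states
$$
\bar\sigma=\sum_k \tr(P_k\sigma)\,P_k/n_k .
$$
The second is that Theorem \ref{th:known} applies only to the diagonal
blocks $P_k\sigma P_k$. No contraction has been assumed for the coherences
$P_j\sigma P_k$, $j\ne k$. We are thus led to ask: {\it does equilibration
within the levels force the coherences between them to decay, and if so,
how fast is entropy produced?}

A qualitative answer for two levels is contained in the structure theory of
channels \cite{bn} and in the fundamental theorem of matrix product states
\cite{cpsv}. Undamped coherence can link two irreducible blocks only if
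their Kraus operators are unitarily equivalent up to a phase, which requires
equal dimensions. This gives no rate. Bounds on decoherence in terms of
population transfer \cite{lkm} give none either, since no population is
transferred. The general estimates of entropy production
\cite{mfw,gjll,gg} take a spectral gap as an input and lose the logarithm of
a dimension. For instance, Gao and Guo \cite[Theorem 1.1]{gg} turn a gap
$\gamma$ into a rate which, in our setting, is of order
$\gamma/(1+\ln\dim\cH)$. We shall determine the worst-case gap exactly, and
then remove the dimension from the entropy estimate.

To see why there should be a rate at all, take $C=0$. A pure state of
$\cH_k$ is sent in one step to $P_k/n_k$, so it leaves the environment
maximally mixed on a subspace of dimension $n_k$. Two such states of the
environment, with ranks $n\le m$, have fidelity at most $(n/m)^{1/2}$. In
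randomizing a level, the environment therefore acquires information about
its degeneracy. For general $C$ we have the following result.

\begin{theorem}\label{th:block}
Let $T$ be admissible, and let $j\ne k$ be levels with $n=n_j\le n_k=m$. If
$X=P_jXP_k$ or $X=P_kXP_j$, then
\begin{equation}
\lnorm{T(X)}{2}^2\le\Big[C+(1-C)\frac{n}{m}\Big]\lnorm{X}{2}^2,
\label{eq:block}
\end{equation}
and likewise for $\hT$. Conversely, given any family of disjoint pairs of
levels, there is an admissible channel with $T=\hT$ for which, on each of
these pairs, an eigenvector of $T$ attains equality in (\ref{eq:block}).
\end{theorem}

\begin{proof}
We record two facts that will be used repeatedly. First, let
$0\le F\le P_k$, and let $\mu$ be the least eigenvalue of $T(F)$ on $\cH_k$.
For states $\sigma,\sigma'$ on $\cH_k$ we have
$\tr[T(F)(\sigma-\sigma')]\le\frac12\trnorm{\hT(\sigma-\sigma')}\le C$.
Since also $\tr T(F)=\tr F$, we get
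\begin{equation}
\mu P_k\le T(F)\le(\mu+C)P_k,\qquad 0\le\mu\le\tr F/n_k .
\label{eq:osc}
\end{equation}
Second, suppose that $G$ and $F$ act on two orthogonal subspaces, and that
$X$ maps the second into the first. Then \cite{wat}
\begin{equation}
G+X+X^*+F\ge0\quad\Longrightarrow\quad X=G^{1/2}WF^{1/2},\quad
\norm{W}\le1,
\label{eq:factor}
\end{equation}
for some $W$ mapping the second subspace into the first.

Since $T(X^*)=T(X)^*$, and $\hT$ is the Hilbert-Schmidt adjoint of $T$ on
each block, it suffices to prove (\ref{eq:block}) for $T$ and for
$X=P_jXP_k$ with $\lnorm{X}{2}=1$. For $n=m$ it follows from the
Kadison-Schwarz inequality, so let $n<m$. Take a singular value
decomposition $X=\sum_{a=1}^n s_a\ketbra{e_a}{f_a}$. By continuity there is
a $\theta>0$ such that
$$
h:=\sum_{a=1}^n\max(s_a^2-\theta,0)=(m-n)\theta .
$$
Define
$$
G=\sum_{a=1}^n\max(s_a^2,\theta)\ketbra{e_a}{e_a},\qquad
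F=\sum_{a=1}^n\min(s_a^2/\theta,1)\ketbra{f_a}{f_a}.
$$
Then $\tr G=n\theta+h=m\theta$ and $\theta\tr F=1-h$. From $\tr F\le n$ we
obtain $1-h\le nh/(m-n)$, that is, $h\ge1-n/m$.

The operator $G+X+X^*+F$ is positive, being a direct sum of $2\times2$
matrices with positive trace and zero determinant. Applying $T$ and then
(\ref{eq:factor}), we find $T(X)=T(G)^{1/2}WT(F)^{1/2}$. Hence
$$
\lnorm{T(X)}{2}^2=\tr[G'\,T(F)],\qquad G'=W^*T(G)W .
$$
Here $\tr G'\le m\theta$. Moreover $G'\le\theta P_k+Y$, where
$Y=W^*T(G-\theta P_j)W$ is positive and $\tr Y\le h$. By (\ref{eq:osc}) we
may write $T(F)=\mu P_k+F'$, with $0\le F'\le CP_k$ and
$\tr F'=\tr F-m\mu$. Therefore
\begin{eqnarray*}
\lnorm{T(X)}{2}^2&\le&\mu\tr G'+\theta\tr F'+C\tr Y\\
&\le&\mu m\theta+\theta(\tr F-m\mu)+Ch\;=\;1-(1-C)h .
\end{eqnarray*}
Together with $h\ge1-n/m$, this proves (\ref{eq:block}).

For the converse, take orthonormal bases $e_1,\ldots,e_n$ of $\cH_j$ and
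$f_1,\ldots,f_m$ of $\cH_k$, and put $e_a=0$ for $a>n$. For $1\le a,b\le m$
let
$$
p_{ab}=\frac{1-C}{m}+\left\{\begin{array}{ll}
C/n & \mbox{if } a,b\le n,\\
C/(m-n) & \mbox{if } a,b>n,\\
0 & \mbox{otherwise,}\end{array}\right.
$$
and let $V_{ab}=n^{-1/2}\ketbra{e_b}{e_a}+p_{ab}^{1/2}\ketbra{f_b}{f_a}$.
The matrix $(p_{ab})$ is symmetric and stochastic, so these Kraus operators
define a bistochastic channel $T=\hT$ on $\cH_j\oplus\cH_k$. On $\cH_j$ it
is completely depolarizing. On $\cH_k$ it is a mixture of two channels in
which the completely depolarizing one has weight $1-C$. It is thus
admissible, and the partial isometry $J=\sum_{a\le n}\ketbra{e_a}{f_a}$
satisfies
\begin{equation}
T(J)=(np_{11})^{1/2}J=[C+(1-C)n/m]^{1/2}J .
\label{eq:example}
\end{equation}
We do this for each of the given pairs, and completely depolarize each
remaining level, using separate Kraus operators every time.
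\end{proof}

\begin{rem}
The proof uses strict contractivity only on the larger level. For
eigenvalues one may even drop the condition $\hT(P_j)=P_j$. Indeed, let
$T(X)=\lambda X$, with $X=P_jXP_k$ and $\norm{X}=1$, and put $F=X^*X$. Then
$T(F)-|\lambda|^2F\ge0$, so $\mu\ge|\lambda|^2-C$ in (\ref{eq:osc}). The
trace of this positive operator is at most $(1-|\lambda|^2)n$, while the
kernel of $F$ in $\cH_k$ contributes at least $(m-n)\mu$ to it. Hence
$|\lambda|^2\le C+(1-C)n/m$.
\end{rem}

We now turn to the whole system. Put
$$
x=\sup_{j\ne k}\frac{\min(n_j,n_k)}{\max(n_j,n_k)},\qquad
\kappa=[C+(1-C)x]^{1/2},
$$
and note that $C\le\kappa^2$ and $x\le\kappa^2$. We call the degeneracies
{\it lacunary} if $x<1$. Whenever they are distinct, we number the levels so
that $n_1<n_2<\cdots$. Then $n_j\le x^{k-j}n_k$ for $j<k$. Adding up
Theorems \ref{th:known}(i) and \ref{th:block} over the blocks gives
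\begin{equation}
\lnorm{\hT(\sigma)-\bar\sigma}{2}\le\kappa\lnorm{\sigma-\bar\sigma}{2}.
\label{eq:gap}
\end{equation}
The spectral gap $1-C$ of \cite{rag} is thus replaced by
$1-\kappa^2=(1-C)(1-x)$. With infinitely many levels (\ref{eq:gap}) does not
by itself control the trace norm, but the rate turns out to be the same.

\begin{theorem}\label{th:relax}
Fix $C$ and the degeneracies.
\begin{itemize}
\item[(i)] If $x<1$, then for every admissible $T$, every state $\sigma$ and
every integer $t\ge1$,
\begin{equation}
\trnorm{\hT^t(\sigma)-\bar\sigma}\le
\Big(10\,t^{3/2}+\frac{4}{1-x}\Big)\kappa^t .
\label{eq:relax}
\end{equation}
\item[(ii)] Whatever the value of $x$, there is an admissible $T$ with
$\sup_\sigma\trnorm{\hT^t(\sigma)-\bar\sigma}\ge\kappa^t$ for all $t$. For
$x=1$ this channel does not relax uniformly.
\item[(iii)] We have $\trnorm{\hT^t(\sigma)-\bar\sigma}\to0$ for all
admissible $T$ and all states $\sigma$ if and only if the degeneracies are
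distinct.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We first treat a single block. Let $A=P_jAP_k$, with $j<k$ and
$\norm{A}\le1$, and put $A_t=T^t(A)$. Theorem \ref{th:block} gives
$\lnorm{A_t}{2}^2\le n_j\kappa^{2t}$. By the Kadison-Schwarz inequality and
(\ref{eq:osc}),
$$
\norm{A_{t+1}}^2\le\norm{T(A_t^*A_t)}\le
\lnorm{A_t}{2}^2/n_k+C\norm{A_t}^2\le x\kappa^{2t}+C\norm{A_t}^2 .
$$
Induction yields $\norm{A_t}^2\le(t+1)\kappa^{2t}$. By duality and taking
adjoints,
\begin{equation}
\trnorm{P_j\hT^t(\sigma)P_k}\le(t+1)^{1/2}\kappa^t\,\trnorm{P_j\sigma P_k},
\qquad j\ne k .
\label{eq:oneblock}
\end{equation}

This bound cannot be summed over all blocks, so distant levels need a
different argument. By convexity we may take $\sigma=\ketbra{\psi}{\psi}$,
where $\psi=\sum_kc_k\psi_k$ with $c_k\ge0$ and unit vectors
$\psi_k\in\cH_k$. Let $\rho=\hT^t(\sigma)$, and let
$V:\cH\to\cH\otimes\ell^2$ be a Stinespring isometry of $\hT^t$. The vector
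$V\psi_k$ lies in $\cH_k\otimes\ell^2$, and its reduced state is within
$2C^t$ of $P_k/n_k$ in trace norm. By Uhlmann's theorem and the Fuchs-van de
Graaf inequality \cite{wat}, the state $P_k/n_k$ has a purification
$\Psi_k\in\cH_k\otimes\ell^2$ with $\norm{V\psi_k-\Psi_k}^2\le2C^t$.

Let $\rho'$ be the reduced state of $\sum_kc_k\Psi_k$ on $\cH$. The errors
$V\psi_k-\Psi_k$ are mutually orthogonal, so
$\trnorm{\rho-\rho'}\le2(2C^t)^{1/2}\le2\sqrt2\,\kappa^t$. Each $\Psi_k$ is
maximally entangled, so $P_j\rho'P_k$ equals $c_jc_k(n_jn_k)^{-1/2}$ times a
contraction of rank at most $\min(n_j,n_k)$. Thus
$$
\trnorm{P_j\rho'P_k}\le c_jc_k\,x^{|j-k|/2}.
$$

For trace-class $Y$ put $Y^{\rm far}=Y-\sum_{|j-k|<t}P_jYP_k$. Each diagonal
$\sum_kP_{k+d}YP_k$ is a Fourier coefficient of $U_\phi YU_\phi^*$, where
$U_\phi=\sum_ke^{ik\phi}P_k$, and so has trace norm at most $\trnorm{Y}$.
Hence $\trnorm{Y^{\rm far}}\le2t\trnorm{Y}$. Now split $\rho-\bar\sigma$
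into four parts: its diagonal blocks, its blocks with $0<|j-k|<t$, the
operator $(\rho-\rho')^{\rm far}$, and $(\rho')^{\rm far}$. Since
$\sum_kc_kc_{k+d}\le1$, we obtain
$$
\trnorm{\rho-\bar\sigma}\le2C^t+2(t-1)(t+1)^{1/2}\kappa^t
+4\sqrt2\,t\kappa^t+2\sum_{d\ge t}x^{d/2}.
$$
The first three terms add up to at most $10\,t^{3/2}\kappa^t$, and the last
is at most $4\kappa^t/(1-x)$.

(ii) There is a family of disjoint pairs whose ratios of degeneracies have
supremum $x$. If $x$ is attained, one pair will do. Otherwise the
degeneracies are distinct, and we take the pairs $(k,k+1)$ with $k$ of a
suitable parity. Let $T$ be the channel constructed for this family in
Theorem \ref{th:block}. On any one of the pairs, the state
$\sigma=(2n)^{-1}\sum_{a\le n}\ketbra{e_a+f_a}{e_a+f_a}$ satisfies, by
(\ref{eq:example}),
$$
\tr[(J+J^*)(\hT^t(\sigma)-\bar\sigma)]=[C+(1-C)n/m]^{t/2}.
$$
Since $\norm{J+J^*}=1$, the claim follows on taking the supremum over the
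pairs.

(iii) If two degeneracies coincide, the last equation with $n=m$ exhibits a
state that does not relax. If they are distinct, then (i) applies to any
finite set of levels. States supported on finitely many levels are dense,
and the maps $\hT^t$ and $\sigma\mapsto\bar\sigma$ are trace-norm
contractions, so every state relaxes.
\end{proof}

We come to entropy production. Theorem \ref{th:known}(ii) cannot be applied
to the whole system, since states on different levels remain perfectly
distinguishable. Nevertheless, each step produces a fixed fraction of the
missing entropy.

\begin{theorem}\label{th:entropy}
Let $T$ be admissible, and let $x<1$. For every state $\sigma$ with
$S(\bar\sigma)<\infty$,
\begin{equation}
S[\hT(\sigma)]-S(\sigma)\ge\frac{(1-C)(1-x)}{M}\,[S(\bar\sigma)-S(\sigma)],
\label{eq:entropy}
\end{equation}
where $M=40+4\ln\ln[3/(1-C)]$. If there are only $b$ levels, one may also
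take $M=2+4\ln(2b+1)$. Conversely, for any degeneracies, lacunary or not,
there is an admissible channel for which no coefficient larger than
$(1-C)(1-x)$ is possible in (\ref{eq:entropy}).
\end{theorem}

The proof rests on a lemma which allows us to discard the coherence between
a few groups of levels, at a cost independent of their dimensions. The first
step in its proof is a variant of an argument of Gao and Guo
\cite[Lemma 3.2]{gg}, who retain the remainder in the Lesniewski-Ruskai
proof of monotonicity \cite{lr}. Their reference state is invariant, whereas
ours must be allowed to move. The last step uses the smoothing operator of
Datta and Renner \cite{dr}.

\begin{lemma}\label{lem:pinch}
Let $T$ be a bistochastic channel on $\cM_N$ that commutes with the
trace-preserving conditional expectation $\Pi$ onto a unital *-subalgebra
$\cN$. Let $\rho>0$ and $\omega=\Pi(\rho)$. Suppose that, for some
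$\gamma\in(0,1]$,
\begin{equation}
\tr[\omega\,T(B)^*T(B)]\le(1-\gamma)\tr[\omega\,T(B^*B)]
\quad\mbox{whenever }\Pi(B)=0 .
\label{eq:hyp}
\end{equation}
Let $\Delta(A)=\sum_{i=1}^bQ_iAQ_i$, where the projections $Q_i$ sum to
$\openone$ and commute with $\omega$. Then, with
$\delta=D(\rho\|\omega)-D(\hT(\rho)\|\hT(\omega))$,
\begin{equation}
D(\rho\|\omega)\le\frac{4\ln(2b+1)}{\gamma}\,\delta
+2D(\Delta(\rho)\|\omega).
\label{eq:pinch}
\end{equation}
\end{lemma}

\begin{proof}
Put $X=\rho-\omega$ and $\rho_s=\omega+sX$. Let
$\varphi(s)=D(\rho_s\|\omega)$ and
$\tilde\varphi(s)=D(\hT(\rho_s)\|\hT(\omega))$. Both functions vanish at
$s=0$ together with their first derivatives, so
$\delta=\int_0^1(1-s)(\varphi''-\tilde\varphi'')\,ds$. Our first aim is to
show that
\begin{equation}
\delta\ge\gamma\,r(1-r)\varphi''(r),\qquad 0<r<1 .
\label{eq:lecam}
\end{equation}

Fix $u\in[0,1]$. For $\tau>0$ let $\Omega_\tau(B)=u\tau B+(1-u)B\tau$, and
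consider the inner product $\ave{A,B}_\tau=\tr[A^*\Omega_\tau(B)]$, with
norm $\lnorm{\cdot}{\tau}$. For $0\le s<1$ set
\begin{eqnarray*}
A=\Omega_{\rho_s}^{-1}(X),&\qquad& q(s)=\tr(XA)=\lnorm{A}{\rho_s}^2,\\
B=\Omega_{\hT(\rho_s)}^{-1}(\hT(X)),&\qquad&
\tilde q(s)=\tr[\hT(X)B]=\lnorm{B}{\hT(\rho_s)}^2 .
\end{eqnarray*}
The identity $\int_0^1[uy+(1-u)z]^{-1}du=(\ln y-\ln z)/(y-z)$ shows that
$\int_0^1\Omega_\tau^{-1}du$ is the derivative of the logarithm at $\tau$.
Hence $\varphi''=\int_0^1q\,du$ and $\tilde\varphi''=\int_0^1\tilde q\,du$.

With $A$ and $B$ held fixed, the expression
$$
\cQ(\tau)=\lnorm{A}{\tau}^2-2\,{\rm Re}\,\ave{A,T(B)}_\tau
+\lnorm{B}{\hT(\tau)}^2
$$
is linear in $\tau$. For any matrices $A,B$ it is at least
$\lnorm{A-T(B)}{\tau}^2\ge0$, by the Kadison-Schwarz inequality. Since
$\ave{A,T(B)}_{\rho_s}=\tr[XT(B)]=\tilde q$, we have
$$
q-\tilde q=\cQ(\rho_s)\ge(1-s)\cQ(\omega)\ge0 .
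$$

Both $\omega$ and $\hT(\omega)$ lie in $\cN$. The decomposition
$\cM_N=\cN\oplus\ker\Pi$ is therefore orthogonal for the two corresponding
inner products, and it is preserved by $T$. So $\cQ(\omega)$ splits into two
nonnegative parts. Write $Z=\Pi(A)$, $A'=A-Z$ and $B'=B-\Pi(B)$. We drop the
part coming from $\cN$ and apply (\ref{eq:hyp}) to $B'$ and its adjoint.
This gives
\begin{eqnarray*}
\cQ(\omega)&\ge&\lnorm{A'}{\omega}^2
-2(1-\gamma)^{1/2}\lnorm{A'}{\omega}\lnorm{B'}{\hT(\omega)}
+\lnorm{B'}{\hT(\omega)}^2\\
&\ge&\gamma\lnorm{A'}{\omega}^2
\;=\;\gamma\,(\lnorm{A}{\omega}^2-\lnorm{Z}{\omega}^2).
\end{eqnarray*}
Because $\Pi(X)=0$, we have $\lnorm{Z}{\rho}=\lnorm{Z}{\omega}$ and
$$
0=\tr(Z^*X)=\ave{Z,A}_{\rho_s}=(1-s)\lnorm{Z}{\omega}^2+s\ave{Z,A}_\rho .
$$
By the Cauchy-Schwarz inequality,
$(1-s)\lnorm{Z}{\omega}\le s\lnorm{A}{\rho}$. Writing
$\alpha=\lnorm{A}{\omega}^2$ and $\beta=\lnorm{A}{\rho}^2$, we conclude that
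$$
(1-s)(q-\tilde q)\ge\gamma\,[(1-s)^2\alpha-s^2\beta]
=\gamma\,\frac{d}{ds}[s(1-s)q].
$$
The last equality holds because $q=(1-s)\alpha+s\beta$, while
differentiating $\Omega_{\rho_s}^{-1}$ gives $q'=\alpha-\beta$. Integrating
over $s\in[0,r]$ and over $u$, and using $q\ge\tilde q$ for $s>r$, we obtain
(\ref{eq:lecam}).

Next we use Frenkel's formula \cite{fre}, in the form given in
\cite[Corollary 2.3 and Lemma 2.5]{ht}. For positive definite $\rho,\omega$
of equal trace it reads
\begin{equation}
D(\rho\|\omega)=\int_0^\infty\varepsilon(\lambda)\frac{d\lambda}{\lambda},
\qquad
\varepsilon(\lambda)=\left\{\begin{array}{ll}
\tr(\rho-\lambda\omega)_+, & \lambda\ge1,\\
\tr(\lambda\omega-\rho)_+, & \lambda<1,\end{array}\right.
\label{eq:frenkel}
\end{equation}
where $Y_+$ is the positive part of $Y$. The function $\varepsilon$ has
compact support in $(0,\infty)$. Since
$\rho_s-(1-s+s\lambda)\omega=s(\rho-\lambda\omega)$, the same formula for
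$\rho_s$ gives
$$
\varphi(s)=\int_0^\infty\frac{s^2\varepsilon(\lambda)\,d\lambda}
{1-s+s\lambda},\qquad
\varphi''(s)=\int_0^\infty\frac{2\varepsilon(\lambda)\,d\lambda}
{(1-s+s\lambda)^3}.
$$
We divide (\ref{eq:lecam}) by $\gamma r$ and integrate over
$1/(2b+1)\le r<1$, which yields
\begin{equation}
\frac{\ln(2b+1)}{\gamma}\,\delta\ge
\int_0^\infty\Big(\frac{2b}{2b+\lambda}\Big)^2\varepsilon(\lambda)
\frac{d\lambda}{\lambda}
\ge\frac14\int_0^{2b}\varepsilon(\lambda)\frac{d\lambda}{\lambda}.
\label{eq:head}
\end{equation}

It remains to bound the rest of the integral (\ref{eq:frenkel}). For
$\lambda\ge1$ let $Y=(\Delta(\rho)-\lambda\omega)_+$ and
$\Theta=(\lambda\omega)^{1/2}(\lambda\omega+Y)^{-1/2}$. These operators
commute with the $Q_i$, and $\Delta(\rho)\le\lambda\omega+Y$. The pinching
inequality $\rho\le b\Delta(\rho)$ gives
$\Theta\rho\Theta^*\le b\lambda\omega$. With $\Theta'=\openone-\Theta$ we
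thus have
$$
\rho\le2\Theta\rho\Theta^*+2\Theta'\rho\Theta'^*
\le2b\lambda\omega+2\Theta'\rho\Theta'^* .
$$
Furthermore,
$$
\tr(\Theta'\rho\Theta'^*)=\tr[\Theta'\Delta(\rho)\Theta'^*]\le
\lnorm{(\lambda\omega+Y)^{1/2}-(\lambda\omega)^{1/2}}{2}^2\le\tr Y,
$$
where the last step is the Powers-St{\o}rmer inequality
$\lnorm{G^{1/2}-F^{1/2}}{2}^2\le\trnorm{G-F}$ for $F,G\ge0$. Therefore
$\varepsilon(2b\lambda)\le2\tr(\Delta(\rho)-\lambda\omega)_+$. Applying
(\ref{eq:frenkel}) to $\Delta(\rho)$, we get
$\int_{2b}^\infty\varepsilon(\lambda)\,d\lambda/\lambda\le
2D(\Delta(\rho)\|\omega)$. Combined with (\ref{eq:head}), this is
(\ref{eq:pinch}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}]
We first consider positive definite operators $\rho$, not necessarily
normalized, on a finite set of levels. Denote the entropy deficit and the
entropy gain by
$$
\Lambda(\rho)=S(\bar\rho)-S(\rho)=D(\rho\|\bar\rho),\qquad
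\Gamma(\rho)=S[\hT(\rho)]-S(\rho).
$$
Both are homogeneous of degree one, and additive over direct sums of
operators living on disjoint sets of levels. On a single level
$(1-C)\Lambda\le\Gamma$, by Theorem \ref{th:known}(ii).

Divide the levels into $b$ groups, and let $\Delta$ be the corresponding
pinching. It commutes with $\hT$, so monotonicity of the relative entropy
gives
\begin{equation}
\Gamma(\rho)-\Gamma(\Delta(\rho))=
D(\rho\|\Delta(\rho))-D(\hT(\rho)\|\hT(\Delta(\rho)))\ge0 .
\label{eq:mono}
\end{equation}
Take for $\cN$ the span of the $P_k$, so that
$\omega=\bar\rho=\sum_kw_kP_k$. Then
$\tr(\omega B^*B)=\sum_{j,k}w_k\lnorm{P_jBP_k}{2}^2$ and
$\hT(\omega)=\omega$. Theorems \ref{th:known}(i) and \ref{th:block}
therefore give (\ref{eq:hyp}) with $\gamma=(1-C)(1-x)$, and the lemma yields
\begin{equation}
\Lambda(\rho)\le\frac{4\ln(2b+1)}{(1-C)(1-x)}\,\Gamma(\rho)
+2\Lambda(\Delta(\rho)).
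\label{eq:groups}
\end{equation}
If each group is a single level, then
$(1-C)\Lambda(\Delta(\rho))\le\Gamma(\rho)$ by (\ref{eq:mono}). This proves
(\ref{eq:entropy}) with $M=2+4\ln(2b+1)$.

To remove the dependence on the number of levels, we begin with very sparse
degeneracies and show that
\begin{equation}
(1-C)\Lambda(\rho)\le15\,\Gamma(\rho)\qquad\mbox{if }x\le(1-C)/3 .
\label{eq:sparse}
\end{equation}
We add the levels one at a time. Put $R_k=P_1+\cdots+P_k$,
$\rho^{(k)}=R_k\rho R_k$ and $\tau_k=P_k\rho P_k$. For $k\ge2$ we apply the
lemma to $\rho^{(k)}$ on $R_k\cH$, with
$$
\cN=\cB(R_{k-1}\cH)\oplus\C P_k,\qquad\omega=\rho^{(k-1)}+w_kP_k ,
$$
and with the two projections $R_{k-1}$ and $P_k$. The conditional
expectation onto $\cN$ commutes with $T$.

We claim that (\ref{eq:hyp}) holds with $\gamma=(1-C)/2$. Let $\Pi(B)=0$,
and write $B_1=BR_{k-1}$ and $B_2=BP_k$. Then $B_1=P_kB_1$ and
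$\tr B_2=0$. Also
\begin{eqnarray*}
\tr[\omega\,T(B)^*T(B)]&=&\tr[\rho^{(k-1)}T(B_1)^*T(B_1)]
+w_k\lnorm{T(B_2)}{2}^2,\\
\tr[\omega\,T(B^*B)]&=&\tr[\rho^{(k-1)}T(B_1^*B_1)]+w_k\lnorm{B_2}{2}^2 .
\end{eqnarray*}
By Theorems \ref{th:known}(i) and \ref{th:block},
$\lnorm{T(B_2)}{2}^2\le\kappa^2\lnorm{B_2}{2}^2$, and here
$\kappa^2\le(1+C)/2$. The range projection $Q\le P_k$ of $B_1$ satisfies
$$
\tr Q\le n_1+\cdots+n_{k-1}\le\frac{x}{1-x}\,n_k\le\frac{1-C}{2}\,n_k ,
$$
so $\norm{T(Q)}\le(1+C)/2$ by (\ref{eq:osc}). Now apply $T$ to the positive
operator $(Q+B_1)^*(Q+B_1)=Q+B_1+B_1^*+B_1^*B_1$. From (\ref{eq:factor}) we
get $T(B_1)^*T(B_1)\le\norm{T(Q)}\,T(B_1^*B_1)$, and the claim follows.

The three quantities in (\ref{eq:pinch}) are now
\begin{eqnarray*}
D(\rho^{(k)}\|\omega)=\Lambda(\rho^{(k)})-\Lambda(\rho^{(k-1)}),\\
\delta=\Gamma(\rho^{(k)})-\Gamma(\rho^{(k-1)}),\qquad
D(\Delta(\rho^{(k)})\|\omega)=\Lambda(\tau_k).
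\end{eqnarray*}
By (\ref{eq:mono}), $\delta\ge\Gamma(\tau_k)\ge(1-C)\Lambda(\tau_k)$. Hence
$$
(1-C)[\Lambda(\rho^{(k)})-\Lambda(\rho^{(k-1)})]\le
(8\ln5+2)[\Gamma(\rho^{(k)})-\Gamma(\rho^{(k-1)})].
$$
We sum over $k\ge2$ and add the single-level bound for $\rho^{(1)}$. Since
$8\ln5+2<15$, this gives (\ref{eq:sparse}).

The general case is reduced to the sparse one by thinning out the levels.
For $0<y<1$, let $K(y)\le\infty$ be the least constant such that
$(1-C)\Lambda\le K(y)\Gamma$ for all admissible channels on finite sets of
levels with $x\le y$, single levels included. Group the levels according to
the residue of $k$ modulo $b$. Within each group the ratios of degeneracies
are at most $y^b$, so (\ref{eq:mono}) and (\ref{eq:groups}) imply
\begin{equation}
(1-y)K(y)\le4\ln(2b+1)+2(1-y)K(y^b).
\label{eq:rec}
\end{equation}
Let $\ell=\ln[3/(1-C)]>1$ and $M=40+4\ln\ell$. For $y\le3/4$ take
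$b=\lceil\ell/\ln(4/3)\rceil$. Then $y^b\le(1-C)/3$ and $2b+1\le10\ell$, so
(\ref{eq:sparse}) and (\ref{eq:rec}) give
$(1-y)K(y)\le4\ln(10\ell)+30\le M$. For $y>3/4$ take $b=4$. Since
$1+y+y^2+y^3>8/3$, we get
$$
(1-y)K(y)\le9+\frac34(1-y^4)K(y^4).
$$
As $9+3M/4\le M$, the bound $(1-y)K(y)\le M$ follows for all $y<1$, by
induction on the number of fourth powers needed to bring $y$ below $3/4$.

This proves (\ref{eq:entropy}) for positive definite operators on finitely
many levels, and by continuity for all positive ones. If there are
infinitely many levels, apply it to $R_k\sigma R_k$. Compression by $R_k$
commutes with $\hT$ and with $\sigma\mapsto\bar\sigma$. For any state $\tau$
the ordered eigenvalues of $R_k\tau R_k$ increase to those of $\tau$. Since
$-z\ln z$ increases on $[0,1/e]$, monotone convergence gives
$S(R_k\tau R_k)\to S(\tau)$. Thus
$S(\sigma)\le S[\hT(\sigma)]\le S(\bar\sigma)<\infty$, and
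(\ref{eq:entropy}) passes to the limit.

For the converse, take the channel of Theorem \ref{th:relax}(ii). On one of
its pairs let $\sigma=(P_j+P_k)/(n+m)+\eta(J+J^*)$. As $\eta\to0$, the
deficit $\Lambda(\sigma)$ is asymptotic to a positive multiple of $\eta^2$,
and by (\ref{eq:example}) the channel merely multiplies $\eta^2$ by
$C+(1-C)n/m$. So $\Gamma(\sigma)/\Lambda(\sigma)\to(1-C)(1-n/m)$. The
infimum of this limit over the pairs is $(1-C)(1-x)$.
\end{proof}

\begin{rem}
For two levels $M<9$, whatever their degeneracies. For any number of levels
and fixed $C$, the dependence of (\ref{eq:entropy}) on $x$ is of the optimal
order. We have not determined the best value of $M$. In particular, we do
not know whether the doubly logarithmic term is needed.
\end{rem}

We close with some consequences for (a) the approach to equilibrium and (b)
quantum information theory.

In the first setting, $\ln n_k$ is the Boltzmann entropy of the $k$th level.
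Theorem \ref{th:block} says that levels whose entropies differ by $s$ lose
at least the fraction $(1-C)(1-e^{-s})$ of the squared norm of their
coherence in each step, although no energy is exchanged. Lacunarity means
that these entropies are uniformly separated. The rigid rotor, with
degeneracies $1,3,5,\ldots$, and the isotropic oscillator in two or more
dimensions have distinct degeneracies with $x=1$. For these systems every
state relaxes under every admissible channel, but no uniform rate can be
guaranteed, even if $C=0$. When $x<1$, the best guaranteed rate is $\kappa$,
which exceeds $C^{1/2}$, and hence also the rate $C$ proposed in \cite{rag}.
The condition $S(\bar\sigma)<\infty$ in Theorem \ref{th:entropy} holds for
all states of finite mean energy, provided that $\tr e^{-\beta H}<\infty$
for some $\beta>0$.

In the second setting, the label of two sectors on which the noise acts
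identically is a noiseless qubit \cite{klv}. If an admissible channel acts
on sectors of dimensions $n<m$, then (\ref{eq:oneblock}), applied to these
two sectors alone, limits the lifetime of such a qubit. After $t$ steps the
trace norm of the coherence is at most
$(t+1)^{1/2}[C+(1-C)n/m]^{t/2}$ times its initial value, however the noise
in the two sectors is correlated.

The restriction of $T$ to a block $P_j\cB(\cH)P_k$ is also the mixed
transfer operator of two translation-invariant matrix product states in
isometric form \cite{cpsv}, and its spectral radius is their overlap per
site. Suppose that one of them has bond dimension $m$, and that its transfer
channel is bistochastic and strictly contractive with rate at most $C$. By
the remark after Theorem \ref{th:block}, its overlap per site with any such
state of bond dimension $n<m$ is at most $[C+(1-C)n/m]^{1/2}$. By
(\ref{eq:example}), this bound is optimal.

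\end{document}
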